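# Tours and Spanning Trees in Graphs of Convex Sets Have No $n^{o(n)}$ Algorithm Unless Subset Sum Is Subexponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcucci's unified method solves optimization problems over a Graph of Convex Sets (GCS) by branch and bound. For tours and spanning trees on $n$ vertices there are $n^{O(n)}$ subgraphs to search, whereas single-exponential time suffices when the vertex sets are finite. We show that no algorithm solves the convex problems to high accuracy in time $n^{o(n)}$, unless Subset Sum has a subexponential algorithm. This holds for Euclidean edge lengths and pairwise disjoint convex polygons with $O(n)$ corners, either in the plane with a suitable graph or in three dimensions with the complete graph. We also prove, unconditionally, that branching on the binary variables of Marcucci's formulation can take $n^{\Omega(n)}$ nodes to certify any fixed relative gap below $1/8$. For tours, our two geometric settings cannot be merged. With disjoint planar polygons, a complete graph, and a depot, we give an algorithm that runs in time $2^{O(n\log\alpha(n))}$ up to a polynomial factor, where $\alpha$ is the inverse Ackermann function.

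**Keywords:** Graphs of convex sets · Problems with neighborhoods · Fine-grained complexity · Branch and bound

## 1 Introduction

In a Graph of Convex Sets (GCS), we select a subgraph together with a point in the convex set of each selected vertex. Marcucci [1] showed how to convert any problem of this kind into a Mixed-Integer Convex Program (MICP), and suggested that algorithms specialized to the graph structure could be much faster than general-purpose branch and bound. This paper studies the limits of such a speedup:

> *Can a GCS problem be solved substantially faster than by solving one convex program for each admissible subgraph?*

For the Traveling-Salesman Problem (TSP), the Minimum-Spanning-Tree Problem (MSTP), and the Minimum-Spanning-Arborescence Problem (MSAP), enumeration takes $n^{O(n)}$ convex programs. There are reasons to expect better. Ordinary trees and arborescences are found in polynomial time, and tours in time $2^{O(n)}$ [2]. Dynamic programming over vertex subsets remains single exponential when each vertex chooses from a polynomially long list of points.

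Our main result is that convex sets behave differently. We encode a Subset Sum instance with $m$ items in a GCS with only $O(m/\log m)$ vertices. Hence, unless Subset Sum is subexponential, enumeration is optimal for high-accuracy solutions of all three problems, up to the constant in the exponent. The instances have pairwise disjoint polygons with $O(n)$ corners, Euclidean lengths, and no vertex costs or edge constraints. Theorem 1 gives planar instances. Theorem 2 gives three-dimensional instances on a complete graph, and so applies to the classical TSP and MSTP with neighborhoods.

Two further results complete the picture. Theorem 3 is an unconditional $n^{\Omega(n)}$ bound for branching on the binary variables of the MICP in [1], even at a constant optimality gap. Theorem 4 is a nearly single-exponential algorithm for the TSP with a depot and disjoint planar polygons on a complete graph.

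### 1.1 Related works

#### 1.1.1 Exact methods for GCS problems

The GCS framework originates in [3], where the Shortest-Path Problem (SPP) is shown to be NP-hard. Luna and Summers [4] reformulate the TSP as an SPP in a GCS of size $2^{O(n)}$, which mirrors the Held–Karp recursion. Tang and Ma [5] design a dedicated branch-and-bound search for a Steiner variant. Under our assumption, no approach gives a single-exponential exact algorithm for the TSP in GCS.

The midpoint argument behind Theorem 3 is in the spirit of [6], and the model of general branching follows [7].

#### 1.1.2 Geometric tours

For points in $\mathbb R^d$, the TSP is solvable in time $2^{O(n^{1-1/d})}$, with a matching lower bound under the Exponential Time Hypothesis (ETH) [8]. For lines in $\mathbb R^3$ it is APX-hard [9]. We know of no earlier superexponential lower bound for tours or trees with convex neighborhoods.

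Convex polygons can be toured in a prescribed order in polynomial time, while the nonconvex case is NP-hard [10]. The idea of storing information in exponentially small displacements of a shortest path is due to Canny and Reif [11]. We use this idea together with the classical unfolding of reflected paths. Our new ingredient is that each convex set can serve any of $\Theta(n)$ positions along the path, and so carries $\Theta(\log n)$ bits. The algorithm in Theorem 4 is inspired by interval propagation for geodesics [12].

#### 1.1.3 Superexponential lower bounds

Socała [13] used matchings of prescribed weight to prove a $2^{\Omega(n\log n)}$ bound for channel assignment under the ETH. Our Lemma 1 is a variant of that compression, with Subset Sum as the starting point.

### 1.2 Outline

Section 2 states the problems and our assumption. Section 3 reduces Subset Sum to a problem over permutations, which Sections 4 and 5 realize geometrically. Section 6 analyzes branch and bound. Section 7 presents faster algorithms for other cases, and Section 8 concludes.

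## 2 Problem statement

A *polygon* is the convex hull of finitely many coplanar points, so segments and points are included. We call its extreme points *corners*. A *Euclidean GCS* is a graph $G=(\mathcal V,\mathcal E)$ with $n$ vertices and a polygon $\mathcal X_v\subset\mathbb R^d$ for each vertex, given by rational corners. For a family $\mathcal H$ of subgraphs, we consider the problem

$$
\begin{aligned}
\text{minimize}\quad&\sum_{\{v,w\}\in\mathcal F}\|\boldsymbol x_v-\boldsymbol x_w\|\\
\text{subject to}\quad&(\mathcal W,\mathcal F)\in\mathcal H,\qquad \boldsymbol x_v\in\mathcal X_v,\quad v\in\mathcal W,
\end{aligned}
$$

where the norm is Euclidean. The MSTP becomes an MSAP if we orient each edge both ways and choose any root. It therefore suffices to prove lower bounds for the MSTP and the TSP.

An algorithm *solves* a problem *in time* $T(n)$ if it computes the optimal value to additive error $2^{-p}$ in time $T(n)$ times a polynomial in $p$ and the input length.

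A Subset Sum instance of size $m$ consists of $m$ nonnegative integers below $2^m$ and a target below $m2^m$. It is *feasible* if some subset of the integers sums to the target.

**Assumption 1 (Hardness of Subset Sum).** No algorithm decides Subset Sum in time $2^{o(m)}$.

The ETH implies this assumption, by the sparsification lemma [14] and the textbook reduction from 3-SAT. We do not assume the ETH, of which refutations have recently been claimed (see the discussion in [15, Section 8]). Our reductions themselves are unconditional.

**Definition 1 (Compression).** A class of GCS problems *compresses Subset Sum* if a polynomial-time algorithm maps every Subset Sum instance of size $m$ to

- a problem in the class with $n=\Theta(m/\log m)$ vertices and $O(m)$-bit coordinates,
- rational numbers $\theta$ and $\gamma\ge2^{-O(m)}$,

such that the optimal value is at most $\theta$ if the instance is feasible, and at least $\theta+\gamma$ otherwise.

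Since $n\log n=\Theta(m)$, under Assumption 1 such a class cannot be solved in time $n^{o(n)}$.

## 3 Subset Sum as a problem over permutations

Throughout Sections 3–6, $m$ is sufficiently large and all implicit constants are absolute.

**Lemma 1 (Matching of prescribed weight).** *From a Subset Sum instance of size $m$, we can compute in polynomial time a $K\times K$ integer matrix $W$, with $K=\Theta(m/\log m)$ and $O(m)$-bit entries, such that the instance is feasible if and only if $\sum_jW_{\tau(j),j}=0$ for some permutation $\tau$.*

*Proof.* Let $q$ be the least prime with $q\lfloor q/2\rfloor\lfloor\log_2q\rfloor\ge m$. By Bertrand's postulate, $K=q^2$ has the required order.

Divide the items into $q\lfloor q/2\rfloor$ groups, each with at most $\lfloor\log_2q\rfloor$ items. For group $j$, fix a surjection from $\mathbb F_q$ to its subsets, and let $s_j(c)$ be the sum of the subset labeled $c$. Give the group a slope $a_j\in\mathbb F_q$, using each slope $\lfloor q/2\rfloor$ times.

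Index the rows of $W$ by the points $(u,v)\in\mathbb F_q^2$. The column of group $j$ has entries $s_j(v-a_ju)$, and the remaining columns are zero. Finally, subtract the target from every entry of the first column. A permutation of zero weight then selects a subset with the correct sum.

Conversely, a solution of Subset Sum specifies a label $c_j$ for each group. We need distinct representatives of the lines $v=a_ju+c_j$. A collection of groups with $k\le q$ distinct slopes has at most $kq/2$ members, and its lines cover at least $kq-\binom k2\ge kq/2$ points. Hall's theorem gives the representatives, and we assign the remaining rows arbitrarily. ∎

From now on, let

$$
N=2K,\qquad\delta=N^{-10},\qquad\rho=N^{-2},\qquad\bar\ell=\delta N(N+1)/2.
$$

Our geometric instances have $N$ polygons and $N$ *slots*, and a permutation $\pi$ places polygon $\pi(j)$ in slot $j$. After the path is unfolded, placing polygon $i$ in slot $j$ moves its endpoint forward by $\ell_{ij}$, and sideways by a slot-dependent multiple of $\ell_{ij}$. The next lemma supplies these numbers.

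**Lemma 2 (Displacements).** *We can compute in polynomial time a power of two $\beta$, with $2^{-O(m)}\le\beta\le2^{-N}$, and rationals $\sigma_j,\ell_{ij}$ for $1\le i,j\le N$ such that*

$$
|\sigma_j|\le\beta^3,\qquad\sigma_{j+1}-\sigma_j\ge\beta^4,\qquad|\ell_{ij}-\delta i|\le\beta^9, \tag{1}
$$

*and the following holds. Define*

$$
X_\pi=\sum_j\ell_{\pi(j),j}-\bar\ell,\qquad Y_\pi=\sum_j\sigma_j\ell_{\pi(j),j}.
$$

*For all $L\in[1,N^2]$ and $\kappa\in[0,1]$, the value*

$$
\min_\pi\|(L+X_\pi,\;Y_\pi+\kappa X_\pi)\| \tag{2}
$$

*equals $L$ if the Subset Sum instance is feasible, and is at least $L+\beta^{29}$ otherwise.*

*Proof.* Let $B=2N$ and $c=2\sum_{j=1}^KB^j/(N(N+1))$. For $j=1,\dots,K$, set

$$
b_{2j}=B^j-c,\qquad b_{2j-1}=-B^j-c,\qquad w_{i,2j}=-w_{i,2j-1}=\frac{W_{\lceil i/2\rceil,j}}{2B^j}.
$$

Then

$$
D_\pi:=\sum_{j=1}^Nb_j\pi(j)=\sum_{j=1}^KB^j\big(\pi(2j)-\pi(2j-1)-1\big)
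$$

is an integer. Each bracket has absolute value less than $B$, so $D_\pi=0$ if and only if all the brackets vanish. Equivalently, $\pi(2j-1)=2\tau(j)-1$ and $\pi(2j)=2\tau(j)$ for some permutation $\tau$. In this case,

$$
\sum_jw_{\pi(j),j}=0,\qquad\sum_jb_jw_{\pi(j),j}=\sum_jW_{\tau(j),j}. \tag{3}
$$

Let $\beta\le2^{-N}$ be the largest power of two for which all $|b_j|$ and $|w_{ij}|$ are at most $1/\beta$. Put

$$
\sigma_j=\beta^4b_j,\qquad\ell_{ij}=\delta i+\beta^{10}w_{ij}.
$$

Conditions (1) hold after sorting the slots, which does not affect (2). Moreover,

$$
X_\pi=\beta^{10}\sum_jw_{\pi(j),j},\qquad Y_\pi=\delta\beta^4D_\pi+\beta^{14}\sum_jb_jw_{\pi(j),j}.
$$

If $D_\pi\ne0$, then $|X_\pi|\le N\beta^9$ and $|Y_\pi+\kappa X_\pi|\ge\delta\beta^4/2$. The squared norm in (2) is then at least

$$
L^2-2N^3\beta^9+\delta^2\beta^8/4\ge L^2+\beta^{28}.
$$

If $D_\pi=0$, by (3) the squared norm equals $L^2+\beta^{28}(\sum_jW_{\tau(j),j})^2$. The claim follows from Lemma 1 and the inequality $\sqrt{L^2+\beta^{28}}\ge L+\beta^{29}$. ∎

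Each polygon will have one side for each slot. The following observation lets us offset these sides while preserving convexity.

**Lemma 3 (Convex profile).** *Let $D\ge6$ and $\mu_1<\dots<\mu_N$, with $|\mu_j|\le\beta^3$. Let $\varphi_j$ be the affine functions with slopes $\mu_j$ such that $\varphi_1(0)=0$ and $\varphi_j=\varphi_{j+1}$ at $D(j+1/2)$. Each $\varphi_j$ is $O(DN\beta^3)$ on $[0,D(N+1)]$. If $|d_{j+1}-d_j|\le\mu_{j+1}-\mu_j$ for all $j$, then $\max_k(\varphi_k+d_k)=\varphi_j+d_j$ on $[Dj-2,Dj+2]$.*

*Proof.* The first claim follows from the bound on the slopes. The offsets move the crossing point of two consecutive functions by at most one. These crossing points thus remain in increasing order, and they are the breakpoints of the maximum. ∎

We describe the two constructions with real coordinates, each computable to $O(m)$ bits in polynomial time. Rounding the coordinates to multiples of $\beta^{31}$ keeps the sets disjoint and changes the optimal value by $O(N\beta^{31})$. This is negligible compared to the gap in Lemma 2.

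## 4 Lower bound in the plane

**Theorem 1 (Planar compression).** *The MSTP and the MSAP in a Euclidean GCS compress Subset Sum, even when the sets are pairwise disjoint polygons in $\mathbb R^2$ with $O(n)$ corners and the graph is complete bipartite. The same holds for the TSP with one additional edge. Under Assumption 1, none of these problems can be solved in time $n^{o(n)}$.*

### 4.1 Construction

The optimal tree will zigzag between a stack of thin polygons near the line $y=0$ and a row of short segments near $y=-4$.

Let $\boldsymbol u=(3,4)/5$ and $\boldsymbol u^\perp=(-4,3)/5$. Define

$$
\mu_j=\frac{16\sigma_j}{25+12\sigma_j},\qquad\boldsymbol v_j=\frac{2(-\mu_j,1)}{1+\mu_j^2},\qquad d_{ij}=\ell_{ij}\,\frac{5(1+\mu_j^2)}{8-6\mu_j}.
$$

Direct substitution gives

$$
d_{ij}\boldsymbol v_j=\ell_{ij}\big(\boldsymbol u+(3/4+\sigma_j)\boldsymbol u^\perp\big). \tag{4}
$$

Take the functions $\varphi_j$ of Lemma 3 with $D=6$, and set

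$$
P_i=\Big\{(x,y):3\le x\le6N+3,\ \ \max_j(\varphi_j(x)+d_{ij})\le y\le\tfrac58\delta i+\beta\Big\}.
$$

By (1), we have $\mu_{j+1}-\mu_j\ge\beta^4/2$ and

$$
|d_{i,j+1}-d_{ij}|\le O(N\delta)(\mu_{j+1}-\mu_j)+O(\beta^9),
$$

so Lemma 3 applies. The lower boundary of $P_i$ has height $5\delta i/8+O(N\beta^3)$. Hence the polygons are disjoint, and each has a horizontal top side of full width.

We add $N+1$ sets, called *stations*. For $0<j<N$, the station $Q_j$ is the part of the line $y=\varphi_j(x)-4$ with $|x-6j-3|\le\rho$. The stations $Q_N$ and $Q_0$ are the points

$$
\boldsymbol q_N=(6N+3,\ \varphi_N(6N+3)-4),\qquad
\boldsymbol q_0=\boldsymbol q_N+4\sum_j\boldsymbol v_j+\bar\ell\big(\boldsymbol u+\tfrac34\boldsymbol u^\perp\big)-10N\boldsymbol u.
$$

Note that $\boldsymbol q_0=(3,-4)+O(N^2\delta)$. The graph joins every $P_i$ to every $Q_j$.

### 4.2 Analysis

**Lemma 4 (Length of a zigzag).** *The minimum length of the path $Q_0,P_{\pi(1)},Q_1,\dots,P_{\pi(N)},Q_N$ is $\|(10N+X_\pi,\ Y_\pi+\frac34X_\pi)\|$.*

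*Proof.* Let $R_j$ and $R_j'$ be the reflections in the lines $y=\varphi_j(x)+d_{\pi(j),j}$ and $y=\varphi_j(x)-4$. The point chosen in $P_{\pi(j)}$ lies on or above the first line, and its two neighbors lie below it. Moving this point to where its incoming edge meets the line does not lengthen the path.

Now apply the isometries $I,\ R_1,\ R_1R_1',\ R_1R_1'R_2,\dots$ to the successive edges. The result is a connected path of the same length that starts at $\boldsymbol q_0$. The map $R_jR_j'$ is the translation by $(4+d_{\pi(j),j})\boldsymbol v_j$, and $R_N'$ fixes $\boldsymbol q_N$. By (4), the unfolded path ends at

$$
\boldsymbol q_0+(10N+X_\pi)\boldsymbol u+\big(Y_\pi+\tfrac34X_\pi\big)\boldsymbol u^\perp.
$$

This proves the lower bound.

For equality, fold back the straight segment between these endpoints. If all the reflecting lines were $y=0$ and $y=-4$, the segment from $(3,-4)$ in direction $\boldsymbol u$ would fold to the zigzag through $(6j,0)$ and $(6j+3,-4)$. In the relevant region, the actual endpoints, unfolded lines, and isometries differ from these by $O(N^2\delta)$, and all crossing angles are bounded away from zero. The folded points are therefore within $O(N^2\delta)\ll\rho$ of that zigzag. They lie in the stations and, by Lemma 3, in the polygons. ∎

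*Proof of Theorem 1.* We show that an optimal tree is one of these zigzags. Move each station point to $(6j+3,-4)$, and project each polygon point onto $y=0$. This changes the length of any tree by $O(N\rho)=o(1)$.

Consider a polygon of degree $k$, and let $h$ be the total horizontal extent of its edges. These edges have total length at least $\sqrt{16k^2+h^2}$. We have $h\ge6\lfloor k^2/4\rfloor$, and $h\ge12$ if $k=2$ and the neighbors are not consecutive.

Compare this length with $10+6.5(k-2)$. For two consecutive neighbors, the length is at least $10$. In all other cases it exceeds the comparison value by at least $0.4$:

| Case | Lower bound on length | $10+6.5(k-2)$ |
|---|---|---|
| $k=1$ | $4$ | $3.5$ |
| $k=2$, not consecutive | $14$ | $10$ |
| $k=3$ | $16.9$ | $16.5$ |
| $k=4$ | $28$ | $23$ |
| $k\ge5$ | $1.5(k^2-1)$ | $6.5k-3$ |

The polygon degrees sum to $2N$. Thus a tree in which one of these cases occurs has length at least $10N+0.4-o(1)$, while the zigzags have length $10N+o(1)$.

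In an optimal tree, each polygon therefore joins two consecutive stations. No two polygons join the same pair, since this would form a cycle. The tree is a zigzag, and its length is (2) with $L=10N$ and $\kappa=3/4$.

For the TSP, add the edge $\{Q_0,Q_N\}$. A tour has $2N+1$ edges, of which only $2N$ meet the polygons $P_i$, so it uses the new edge. The optimal value therefore increases by exactly $\|\boldsymbol q_N-\boldsymbol q_0\|$. Lemma 2 completes the proof. ∎

## 5 Lower bound for complete graphs

In the previous construction, the graph prevents one detour from serving several polygons. A third dimension lets the geometry enforce this instead.

**Theorem 2 (Compression with a complete graph).** *The TSP, the MSTP, and the MSAP in a Euclidean GCS compress Subset Sum, even when the graph is complete and the sets are pairwise disjoint polygons in $\mathbb R^3$ with $O(n)$ corners. Under Assumption 1, none of these problems can be solved in time $n^{o(n)}$.*

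### 5.1 Construction

Draw a serpentine path $\Gamma$ in the plane $z=0$. For $j=1,\dots,N$, its $j$th *row* is $[-4,3]\times\{11j\}$, traversed rightward for odd $j$ and leftward for even $j$. Segments parallel to the $y$-axis connect consecutive rows. Extend the first and last rows to $x=-5$, recalling that $N$ is even. The total length is $L_0=18N-9$.

Take the functions $\varphi_j$ of Lemma 3 with $D=11$ and slopes $\sigma_j$. Define the signed distances

$$
\xi_j(x,y)=\frac{x-\varphi_j(y)}{\sqrt{1+\sigma_j^2}}.
$$

We create a station for each integer point of $\Gamma$ with $x\le-3$ or $x\ge2$. The two end stations are points. Every other station is a segment in $z=0$, of half-length $\rho$ and centered on $\Gamma$:

- The stations for $(-3,11j)$ and $(2,11j)$ are the *posts* of row $j$. They lie on the lines $\xi_j=-3$ and $\xi_j=2$, so their centers are within $O(N\beta^3)$ of the integer points.
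- A station at a turn of $\Gamma$ is centered there, and is parallel to the sum of the incoming and outgoing unit directions.
- Any other station is centered at its integer point and is perpendicular to $\Gamma$.

Slot $j$ is the space between the posts of row $j$. The polygons pass over all the slots, at slightly different values of $z$. To define them, let

$$
\Delta(\xi,t)=\sqrt{(3+\xi)^2+t^2}+\sqrt{(2-\xi)^2+t^2}-5.
$$

Near the origin, $\Delta=t^2A(\xi,t)$ for a smooth function $A$ with $A(0,0)=5/12$ and $\partial_\xi A(0,0)=5/72$. In particular, $\Delta$ increases with $\xi$ there.

Choose $t_i>0$ with $\Delta(0,t_i)=\delta i$. Then $t_i=O(\sqrt{N\delta})$. Since $\partial_t\Delta(0,t)\le t$, we also have

$$
t_{i+1}-t_i\ge\delta/t_N\ge N^{-6}. \tag{5}
$$

Next, choose $\xi_{ij}$ near zero with

$$
\Delta(\xi_{ij},t_i)=\ell_{ij}\sqrt{1+\sigma_j^2}.
$$

By (1), the right-hand side is $\delta i(1+O(\beta^6))$. As $\partial_\xi\log A$ is bounded away from zero, a solution exists with $\xi_{ij}=O(\beta^6)$. Both $t_i$ and $\xi_{ij}$ can be computed by bisection.

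Lemma 3 applies to the offsets $d_{ij}=\xi_{ij}\sqrt{1+\sigma_j^2}$. We set

$$
P_i=\Big\{(x,y,t_i):10\le y\le11N+1,\ \ \max_j(\varphi_j(y)+d_{ij})\le x\le\beta\Big\}.
$$

The stations and the polygons are pairwise disjoint, and $|x|\le\beta$ on each $P_i$.

### 5.2 Analysis

**Lemma 5 (Length of a serpentine).** *Every path that visits the stations in order has length at least $L_0$. If the path also visits $P_{\pi(j)}$ between the posts of row $j$ for all $j$, its minimum length is $\|(L_0+\bar\ell+X_\pi,\ Y_\pi)\|$.*

*Proof.* Let $\boldsymbol a$ and $\boldsymbol b$ lie on the left and right posts of row $j$, and let $\zeta$ be the component of $\boldsymbol b-\boldsymbol a$ parallel to the posts. For $\boldsymbol x\in P_i$, Minkowski's inequality gives

$$
\|\boldsymbol a-\boldsymbol x\|+\|\boldsymbol x-\boldsymbol b\|\ge\sqrt{\big(5+\Delta(\xi_j(\boldsymbol x),t_i)\big)^2+\zeta^2}.
$$

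On $P_i$ we have $\xi_{ij}\le\xi_j\le2\beta$, so the right-hand side is smallest at $\xi_j=\xi_{ij}$. Equality is attained there at a point whose coordinate along the posts lies between those of $\boldsymbol a$ and $\boldsymbol b$. By Lemma 3, this point belongs to $P_i$. Hence, writing the station points as planar vectors,

$$
\min_{\boldsymbol x\in P_i}\big(\|\boldsymbol a-\boldsymbol x\|+\|\boldsymbol x-\boldsymbol b\|\big)=\|\boldsymbol b-\boldsymbol a+\ell_{ij}(1,-\sigma_j)\|. \tag{6}
$$

The station centers divide $\Gamma$ into edges. Let $U_k$ be the planar isometry that maps the $k$th edge to its arclength interval on the first axis, preserving orientation on the rows and reversing it on the connectors. Consecutive maps are identical, except at a turn, where they differ by the reflection in the station. They therefore always agree on their common station. On odd and even rows, the linear part of $U_k$ is $I$ and $-I$, respectively.

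For station points $\boldsymbol p_0,\boldsymbol p_1,\dots$, the vectors $\boldsymbol r_k=U_k\boldsymbol p_k-U_k\boldsymbol p_{k-1}$ telescope to $(L_0,0)$. This proves the first claim.

Let $\boldsymbol c_k=\ell_{\pi(j),j}(1,-\sigma_j)$ if edge $k$ spans slot $j$, and $\boldsymbol c_k=\boldsymbol 0$ otherwise. By (6), the shortest path with the given station points has length

$$
\sum_k\|\boldsymbol r_k+\boldsymbol c_k\|\ge\|(L_0+\bar\ell+X_\pi,\ -Y_\pi)\|.
$$

To attain this bound, translate the image of station $k$ by $\boldsymbol c_1+\dots+\boldsymbol c_k$. This vector has norm $O(N^2\delta)\ll\rho$, and each image makes an angle of at least $45^\circ$ with the first axis. The straight segment between the two endpoints thus crosses all the translated images in order. The crossing points give station points for which equality holds. ∎

**Lemma 6 (Optimal trees).** *Every optimal spanning tree is a path that visits the stations in order, with exactly one polygon in each slot.*

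*Proof.* By Lemma 5, the optimal length is at most $L_0+O(N^2\delta)=L_0+O(N^{-8})$. The slots divide the sequence of stations into *blocks* $C_0,\dots,C_N$. We proceed in three steps.

First, an optimal tree contains every edge between consecutive stations of a block. These edges form a forest and have length $1+O(\rho)$. Every other edge at a station has length at least $\sqrt2-O(\rho)$. Adding a missing block edge would create a cycle that contains one of these longer edges, and exchanging the two would shorten the tree.

Second, consider the tree path between the end stations, and cut it at the stations into *links*. A link within a block is a block edge, since the tree is acyclic. A link between $C_j$ and $C_k$, with $j\ne k$, has length at least $5|j-k|-O(\rho)$. Unless it joins the posts of one row, this bound increases by one. Indeed, the corresponding integer points are then at distance at least $6$ if $|j-k|=1$, and at least $11(|j-k|-1)$ otherwise.

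The block edges have total length $L_0-5N+o(1)$, and the values $|j-k|$ sum to at least $N$. A single link of the longer kind would give total length at least $L_0+1-o(1)$. The path thus crosses every slot and visits all the stations in order.

Third, deleting the polygon vertices from this path leaves a path of length at least $L_0$, by Lemma 5. If a polygon were off the path, it would add an edge of length at least $N^{-6}$, by (5). This is impossible.

Suppose that a link from $\boldsymbol a$ to $\boldsymbol b$ contains two consecutive polygon points $\boldsymbol x,\boldsymbol x'$. The unit vector $\boldsymbol e$ along $\boldsymbol b-\boldsymbol a$ is $(\pm1,0,0)+O(\rho)$. The first coordinate of $\boldsymbol x'-\boldsymbol x$ is at most $2\beta$ in absolute value, so (5) gives

$$
\boldsymbol e^\top(\boldsymbol x'-\boldsymbol x)\le\tfrac12\|\boldsymbol x'-\boldsymbol x\|.
$$

Projecting the link onto $\boldsymbol e$ shows that its length exceeds $\|\boldsymbol b-\boldsymbol a\|$ by at least $N^{-6}/2$. This is also impossible. All $N$ polygons therefore lie on the path, with at most one in each of the $N$ slots. ∎

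*Proof of Theorem 2.* By Lemmas 5 and 6, the optimal value of the MSTP is (2) with $L=L_0+\bar\ell$ and $\kappa=0$.

For the TSP, add the point $\boldsymbol o=(-N^3,0,0)$. The end stations are the two sets nearest to $\boldsymbol o$, since all the other sets have $x\ge-4-\rho$ and all have $|y|,|z|=O(N)$. Every tour is therefore at least as long as the optimal tree plus the distances from $\boldsymbol o$ to the end stations. Closing the optimal path attains this bound, and Lemma 2 completes the proof. ∎

**Remark 1.** In fixed dimension, sampling the sets and running a dynamic program over vertex subsets gives an additive error of $\varepsilon$ times the instance diameter in time $2^{O(n)}\operatorname{poly}(1/\varepsilon)$. Our instances have polynomial diameter and gap $2^{-O(m)}$. Under Assumption 1, the dependence on the accuracy cannot be reduced to $(1/\varepsilon)^{o(1)}$.

## 6 An unconditional bound for branch and bound

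The MICP in [1] uses the incidence vector $\boldsymbol y$ of the subgraph, and variables $\boldsymbol z_v$ and $\boldsymbol z_v^e$ that represent $y_v\boldsymbol x_v$ and $y_e\boldsymbol x_v$. For a Euclidean GCS, its objective is $\sum_{e=\{v,w\}}\|\boldsymbol z_v^e-\boldsymbol z_w^e\|$. An inequality $ay_v+\sum_{e\ni v}b_ey_e\ge0$ that holds for all admissible subgraphs generates the constraint

$$
a(\boldsymbol z_v,y_v)+\sum_{e\ni v}b_e(\boldsymbol z_v^e,y_e)\in\{(\lambda\boldsymbol x,\lambda):\lambda\ge0,\ \boldsymbol x\in\mathcal X_v\}. \tag{7}
$$

We consider the strongest version of this relaxation. It includes all the constraints (7), as in the ideal tailoring of [1, Section 5.2], and it restricts $\boldsymbol y$ to the convex hull of the admissible incidence vectors.

A *certificate with gap $\varepsilon$* is a family of convex sets in $\boldsymbol y$-space, called *leaves*, that cover the admissible incidence vectors. On each leaf, the relaxation must have value at least $1-\varepsilon$ times the optimum. This model allows arbitrary linear branching and cuts in $\boldsymbol y$. It does not include additional cuts in $\boldsymbol z$.

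**Theorem 3 (Size of the search tree).** *For the TSP and MSTP instances of Section 4, which have $n=2N+1$ vertices, a certificate with zero gap has at least $N!$ leaves. A certificate with gap $\varepsilon$ has at least $N!/N^{8\varepsilon N+1}$ leaves, which is $n^{\Omega(n)}$ for every fixed $\varepsilon<1/8$.*

*Proof.* Take two zigzags that place $d$ polygons in different slots, and let $\boldsymbol y$ be the average of their incidence vectors. We construct a relaxed solution at $\boldsymbol y$, one vertex at a time. An admissible set of incident edges, together with a point of $\mathcal X_v$, satisfies (7). By convexity, so does any mixture of such configurations.

Fix one point in each station. Choose all the polygon points on the top sides, and identify them by their abscissas. A polygon that occupies slot $j$ in both zigzags is placed at $6j$, and its edges cost $10+O(\rho)$.

For a polygon that occupies slots $j\ne k$, use the following mixture, where $r_j=3+6N(j-1)/(N-1)$:

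| Neighbors | Point | Probability |
|---|---|---|
| $Q_{j-1},Q_j$ | $r_j$ | $(N-1)/(2N)$ |
| $Q_{k-1},Q_k$ | $r_k$ | $(N-1)/(2N)$ |
| $Q_{j-1},Q_{k-1}$ | $3$ | $1/(2N)$ |
| $Q_j,Q_k$ | $6N+3$ | $1/(2N)$ |

None of these pairs is $\{Q_0,Q_N\}$, so each occurs in some tour and in some spanning tree. Each of the four edges has probability $1/2$, and the probabilities add if two edges coincide. This agrees with $\boldsymbol y$.

Conditioned on the edge to a station $Q_h$, the mean abscissa is exactly $6h+3$. The edges of this polygon therefore cost only $8+O(\rho)$.

The relaxed value is thus at least $2d-o(1)$ below the optimum. The optimum is $10N+o(1)$ for trees and $16N+o(1)$ for tours. Since leaves are convex, two zigzags in one leaf must have $d\le8\varepsilon N+o(1)$. At most $N^d$ permutations differ from a given one in at most $d$ positions, and both bounds follow. ∎

## 7 Some GCS problems with faster algorithms

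### 7.1 Shortest path, facility location, and matching

The other problems discussed in [1] avoid factorial time for elementary reasons. Bipartite matching is polynomial [1, Section 6.5]. For facility location, we can solve one convex program for each facility and subset of clients, and combine the results by dynamic programming in time $2^{O(n)}$.

For the Euclidean SPP, consider an optimal path with the fewest vertices. By the triangle inequality, the graph has no edge from a vertex of this path to a later, nonconsecutive one. The path is then determined by its vertex set, and $2^n$ convex programs suffice.

### 7.2 Planar traveling salesman with a complete graph

**Theorem 4 (Planar tours).** *Consider a Euclidean GCS with a complete graph and pairwise disjoint polygons in $\mathbb R^2$, one of which is a point (the depot). The TSP can be solved in time $2^{O(n\log\alpha(n))}$, where $\alpha$ is the inverse Ackermann function.*

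*Proof.* See Appendix A. ∎

The instances of Theorem 1 satisfy all these hypotheses except completeness of the graph. Those of Theorem 2 satisfy all of them except that they lie in $\mathbb R^3$. Under Assumption 1, neither hypothesis can be dropped.

## 8 Conclusions and future works

Unless Subset Sum is subexponential, specialized algorithms can improve only the constant in the worst-case exponent for high-accuracy tours, trees, and arborescences in a GCS. This is true although ordinary trees and arborescences have perfect linear formulations. Larger gains are possible at moderate accuracy, and for planar tours under the hypotheses of Theorem 4.

Our polygons have $\Theta(n)$ corners, and we do not know whether the same lower bound holds for segments or disks. We also leave open the planar MSTP with a complete graph, and whether Theorem 4 holds without a depot.

## Appendix A. Proof of Theorem 4

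Let $M\ge n$ be the total number of corners. A *side* is the relative interior of an edge of a polygon, so there are at most $M$ sides. We use three standard facts.

- A sequence over $M$ symbols, with no equal neighbors and no subsequence $a,b,a,b$ with $a\ne b$, has length at most $2M-1$ [16].
- The lower envelope of $C$ line segments has $O(C\alpha(C))$ pieces [16].
- First-order sentences over the reals with a bounded number of variables and bounded degree are decidable in polynomial time [17].

### A.1 Pieces of an optimal tour

Fix an optimal tour. It is a shortest closed curve that meets all the polygons.

If the tour turns on a polygon, it meets that polygon at no other time. Otherwise, by disjointness, we could cut across the turn. A turn that is not at a corner therefore lies on a side, where first-order optimality gives the law of reflection.

Cut the tour whenever it passes through a corner, including the depot. Each resulting *piece* starts and ends at a corner. In between, it can turn only when it first touches a new polygon. It reaches such a contact transversally, and then either continues straight or reflects.

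We fix a starting corner $\boldsymbol p$ and compute a family of curves that accounts for every piece starting there.

### A.2 Propagation of beams

A *state* $(S,f)$ consists of a set $S$ of polygons and a side $f$ of one of them. A *beam* of this state consists of an open interval $I\subseteq f$ and a point $\boldsymbol s$ off the line of $f$. We require that each $\boldsymbol x\in I$ can be reached from $\boldsymbol p$ by a curve that meets all the polygons in $S$ and has length

$$
h(\boldsymbol x)=\|\boldsymbol x-\boldsymbol s\|.
$$

We identify $\boldsymbol s$ with its mirror image in the line of $f$. The beam has two *rays* at each $\boldsymbol x\in I$, which point away from these two sources, one into each half-plane.

Initially, for each side $f$ of another polygon whose line avoids $\boldsymbol p$, we create the beam with $I=f$ and $\boldsymbol s=\boldsymbol p$. Its set $S$ consists of the polygons of $\boldsymbol p$ and $f$. We then process the states in order of increasing $|S|$, with two operations.

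**Merging.** Compute the lower envelope $F$ of the functions $h$ of the state. Replace its beams by the maximal open intervals on which $F$ is given by a single function.

**Extension.** Treat each half-plane separately. Follow the ray at $\boldsymbol x$ until it first meets a polygon outside $S$, at a point $\boldsymbol x'$. Call this segment *useful* if $\boldsymbol x'$ lies on a side and

$$
F(\boldsymbol x)+\|\boldsymbol x-\boldsymbol x'\|\le F(\boldsymbol w)+\|\boldsymbol w-\boldsymbol x'\| \tag{8}
$$

for all $\boldsymbol w$ in the intervals of the state.

Whenever a beam has a useful segment that ends on a side $f'$ of a polygon $P'$, create one beam of the state $(S\cup\{P'\},f')$. Its source is the source of these rays. Its interval consists of all the points of $f'$ on these rays, ignoring obstructions.

**Correctness.** We claim that every contact of a piece with a new polygon, before the end of the piece, is represented by a beam. That is, if $S$ is the set met so far by the piece, a beam of $(S,f)$ contains the contact point $\boldsymbol x$, gives the length traveled, and has a ray along which the piece continues.

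This holds initially. Extension preserves it, because a violation of (8) would shorten the tour.

For merging, let $h$ represent the piece. Suppose that the function $g$ of another beam is smaller than $h$ at points $\boldsymbol x_k\to\boldsymbol x$. Since $g^2-h^2$ is affine along $f$, there is $c>0$ with

$$
h(\boldsymbol x_k)-g(\boldsymbol x_k)\ge c\|\boldsymbol x_k-\boldsymbol x\|.
$$

Let $\boldsymbol z$ be a point of the tour slightly after $\boldsymbol x$. The function $h(\cdot)+\|\cdot-\boldsymbol z\|$ is stationary along $f$ at $\boldsymbol x$. For large $k$, following the other beam to $\boldsymbol x_k$ and then going straight to $\boldsymbol z$ would therefore give a shorter tour. Thus $F=h$ near $\boldsymbol x$, and the claim is preserved.

### A.3 Number of beams

Fix a state and a half-plane. Two useful segments cannot cross. If they did, we could follow the one that reaches the crossing with no greater total length, continue along the other, and cut across the turn. This would violate (8).

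Order the useful segments along $f$, and label them by the sides on which they end. These labels contain no alternation $a,b,a,b$. Otherwise, joining the two $a$-segments within side $a$, and the two $b$-segments within side $b$, would give disjoint curves in a half-plane with interleaved endpoints on its boundary.

The labels thus form fewer than $2M$ runs. After merging, the beams of a state have disjoint intervals. A state with $J$ such beams therefore creates at most $J+2M$ beams in each half-plane.

After squaring and subtracting a common quadratic, the functions of a state become affine. Merging $C$ beams thus leaves $O(C\alpha(C))$ beams.

Let $J_k$ be the total number of merged beams with $|S|=k$. There are at most $M2^n$ states, so

$$
J_{k+1}=O(C_k\alpha(C_k)),\qquad C_k=2J_k+4M^22^n.
$$

The crude bound $\alpha(C)=O(\log C)$ gives $C_k\le2^{\operatorname{poly}(M)}$, and hence $\alpha(C_k)=O(\alpha(M))$. The total number of beams is then at most $(2\alpha(M))^{O(n)}M^2$.

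If $M\le2^{n^2}$, then $\alpha(M)=O(\alpha(n))$. Otherwise $n<\sqrt{\log_2M}$, and the total is polynomial in $M$. In both cases it is $2^{O(n\log\alpha(n))}\operatorname{poly}(M)$.

Each source is an image of $\boldsymbol p$ under at most $n$ rational reflections. Each interval endpoint is a corner, an intersection of two side lines, or a crossing of two functions, transformed by at most $n$ central projections. All these points are rational and have polynomial bit length. The existence of a useful segment for a given beam and side is a first-order sentence with a bounded number of variables and bounded degree. The computation is therefore polynomial in the number of beams and the input length.

### A.4 Assembly of the tour

Run the procedure from every corner $\boldsymbol p$. Whenever a corner $\boldsymbol q$ lies on a ray with source $\boldsymbol s$ of a beam with set $S$, record a connection from $\boldsymbol p$ to $\boldsymbol q$ that has length $\|\boldsymbol q-\boldsymbol s\|$ and covers $S$. Also record every straight connection between two corners, covering the polygon of its starting corner.

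Each connection corresponds to an actual curve. By Section A.2, each piece of the optimal tour has a recorded connection of the same length. That connection covers every polygon met by the piece, except possibly that of its final corner, which the next connection covers.

The optimal value is therefore the length of a shortest sequence of connections from the depot to itself that covers all the polygons. This is an ordinary shortest-path problem on the $M2^n$ pairs consisting of a corner and a set of covered polygons. Computing the connection lengths to $p+O(n+\log M)$ bits after the binary point gives additive error at most $2^{-p}$. ∎
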